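# Influence Maximization: Sublinear Time for Large Budgets, and No ε in the Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization seeks $k$ seed nodes whose expected spread is close to the optimum $OPT$, in a network with $n$ nodes and $m$ edges. The TIM algorithm of Tang, Xiao, and Shi finds a $(1-1/e-\varepsilon)$-approximation with probability $1-n^{-\ell}$ in $O((k+\ell)(m+n)\log n/\varepsilon^2)$ expected time. Recent work removes the factor $k$. The resulting bounds are still at least linear in $m$, and they diverge as $\varepsilon\to0$.

This paper presents *BRIM*, which lifts both restrictions under the independent cascade model. Let $\tau=OPT/k\le n/k$. For every $\varepsilon\in[0,1]$, **including $\varepsilon=0$**, BRIM attains spread $(1-1/e-\varepsilon)OPT+\Omega(k+\tau)$ with high probability. Its expected time is
$$O\big(\min\{m+n,\;n\tau\}\cdot\min\{1/\varepsilon,\;k,\;\tau\}^2\cdot\log n\big).$$
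BRIM uses an index that is built once in linear time, and needs none if the edges entering each node share one probability. For fixed $\varepsilon>0$ its time is $O(\min\{m+n,n^2/k\}\log n)$, which we prove optimal up to the logarithm. On every network, it achieves ratio $1-1/e-\varepsilon$ in $O(n^2\log n/\varepsilon)$ time, and ratio $1-1/e$ itself in $O(\min\{(m+n)n,\,n^{2.5}\}\log n)$ time.

## 1. Introduction

Suppose that a product is given to $k$ members of a social network, and adoption then spreads at random along the edges. Kempe et al. [10] formalized the task of choosing these members, and showed that greedy selection with simulated cascades gives a $(1-1/e-\varepsilon)$-approximation. Under the *independent cascade (IC)* model the problem contains maximum coverage, so any constant ratio above $1-1/e$ is NP-hard [7]. The loss $\varepsilon$ comes from sampling.

Borgs et al. [4] made the sampling much cheaper by searching backwards from random nodes. Building on this, Tang et al. [16] obtained TIM, with expected time $O((k+\ell)(m+n)\log n/\varepsilon^2)$. In 2026, Seddighin [13] and Zhang [18] independently removed the factor $k$. Zhang's bound is $O((m+n)\varepsilon^{-3}\mathcal L)$, where
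$$\mathcal L=\log(en/k)+(\ell/k)\log n .$$

Two questions remain. First, the $\Omega(m+n)$ lower bound of [4] concerns fixed $k$. Is linear time also necessary for large budgets? Second, what does it cost to reach the ratio $1-1/e$ itself? Greedy selection has a margin of $\Theta(1/k)$ above this ratio, so one can run TIM or Zhang's algorithm with $\varepsilon=\Theta(1/k)$. That gives $\tilde O(k^3(m+n))$ time, which can be as large as $n^5$.

**Our Contributions.** We present *Bounded Reverse Influence Maximization (BRIM)*. Let $\mu\le m$ be the sum of all edge probabilities, and let $\tau=OPT/k$. For any $\varepsilon\in[0,1]$, BRIM returns with probability at least $1-n^{-\ell}$ a seed set of expected spread at least
$$(1-1/e-\varepsilon)\,OPT+10^{-5}\max\{k,\tau\}.\tag{1}$$
Given an index that depends only on the network, its expected time is
$$O\big(\min\{n+\mu,\;n\tau\}\cdot\min\{1/\varepsilon,\;k,\;\tau\}^2\cdot\mathcal L\big).\tag{2}$$
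This bound is never asymptotically larger than TIM's or Zhang's. In summary:

1. We determine the worst-case complexity for fixed $\varepsilon$ up to a logarithm. It is $\min\{m+n,n^2/k\}$, so the problem becomes easier once the budget exceeds $n^2/m$.
2. We remove $\varepsilon$ from the ratio, in $\tilde O(\min\{(m+n)\,OPT,\;n\,OPT^{3/2}\})$ time. The main new step is a rounding argument that gains an additive $\Omega(k)$ on every network.
3. We obtain $O(n^2\log n/\varepsilon)$ time for all budgets. On dense networks, the dependence on $1/\varepsilon$ is thus linear.
4. We extend (1) to all triggering models, with $m+n$ as the first factor of (2).

The results are theoretical. The constants are large, and we report no experiments.

## 2. Preliminaries

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes and $m$ edges. Under the IC model, each edge $e$ is *live* independently with a given probability $p(e)$. The *triggering set* of a node $v$ consists of the tails of its live incoming edges. Its expected size is denoted by $\mu_v$, so that $\mu=\sum_v\mu_v$.

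The expected spread $\sigma(S)$ of a seed set $S$ is the expected number of nodes reachable from $S$ along live edges. Let $S^*$ maximize $\sigma$ among the sets of size $k$, and put
$$OPT=\sigma(S^*),\qquad \rho=OPT/n,\qquad \tau=OPT/k .$$
Seeds reach themselves, so $1\le\tau\le n/k$.

We assume $\ell\ge1$ and fix $\delta=n^{-\ell-3}$. Logarithms are natural unless a base is shown. Arithmetic on reals, logarithms, floors, and uniform random numbers have unit cost. For a vector $x\ge0$ indexed by nodes, $x(R)=\sum_{v\in R}x_v$, and $x(V)$ is its *mass*.

**Lemma 1 (Chernoff bounds).** *Let $X$ be a sum of independent variables in $[0,1]$, and let $a>0$. Then*
$$\Pr[X\ge\mathbb EX+a]\le e^{-a^2/(2\mathbb EX+a)},\qquad \Pr[X\le\mathbb EX-a]\le e^{-a^2/(2\mathbb EX)}.$$

### 2.2 Tang et al.'s Method

The *reverse reachable (RR) set* $R^\circ$ of a root $r$ contains the nodes that reach $r$ along live edges.

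**Lemma 2 ([4, 16]).** *If the root is uniformly random, then $\Pr[S\cap R^\circ\neq\emptyset]=\sigma(S)/n$ for every $S$. This holds in every triggering model.*

TIM first derives a lower bound on $OPT$ from the sizes of some RR sets, measured in edges. It then draws enough RR sets to estimate the spread of all $k$-sets, and covers them greedily.

### 2.3 Budget-Independent Methods

Seddighin [13] and Zhang [18] both cut reverse searches short. Zhang reserves $O(\varepsilon k)$ seeds, drawn in proportion to search cost, and ends a search when it meets one of them. He sets the number of samples from a capped cost statistic.

We borrow the cost weighting and the capped statistic. However, a cost of $1/\varepsilon$ for reserved seeds is too much when the accuracy is near $1/k$. BRIM therefore reserves none. It truncates only where the abundance of long searches guarantees a compensating gain.

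## 3. Proposed Solution

BRIM keeps TIM's division into two phases.

1. **Parameter Estimation** approximates $OPT$, and fixes an accuracy $\eta$ and a size limit $h$ for the searches.
2. **Node Selection** draws searches limited by $h$ and selects $k$ nodes from them.

We describe the searches first, then node selection, and then parameter estimation.

| Notation | Meaning |
|---|---|
| $\rho,\ \tau$ | $OPT/n$ and $OPT/k$ |
| $h,\ b$ | the size limit, and $b=2n/h$ |
| $c_h(v),\ W_h$ | the cost of expanding $v$, and the sum of these costs |
| $\pi^h$ | the vector of mass $b$ in Equation 3 |
| $\kappa(R),\ K(h)$ | the score of a bounded RR set, and its mean |
| $F(S)$ | the fraction of sampled sets that $S$ intersects |
| $\lambda(\eta)$ | see Equation 4 |

### 3.1 Bounded RR Sets

The limit $h$ is always an integer in $[h_0,n]$, where $h_0=\min\{n,\lceil 2n/k\rceil\}$. Note that $2\le h_0\le 3n/k$. With $b=2n/h$, we always have $b\le2k$, and $2<b\le k$ if $h<n$. Define
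$$c_h(v)=1+\min\{\mu_v,h\},\qquad W_h=\sum_v c_h(v).$$

Bringmann and Panagiotou [5] show that, after $O(d)$ preprocessing of probabilities $p_1,\dots,p_d$, one can draw a set containing each $i$ independently with probability $p_i$ in $O(1+\sum_ip_i)$ expected time. Guo et al. [8] brought such subset sampling to RR sets. We need a version that can be interrupted.

**Lemma 3.** *There is an index, computable from $G$ in $O(m+n)$ time, with the following property. For any $v$ and $h$, a fresh triggering set of $v$ can be listed, until it is exhausted or $h$ members have appeared, in $O(c_h(v))$ expected time. If the edges entering each node share one probability, the adjacency arrays suffice as the index.*

> **Algorithm 1: BoundedRR**$(r,h)$
> 1. Set $R=\{r\}$, put $r$ in a queue, and set $charge=0$.
> 2. While the queue is nonempty:
>    - Remove a node $v$. If $charge+c_h(v)>2hW_h/n$, return $R$.
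>    - Add $c_h(v)$ to $charge$ and list a fresh triggering set of $v$. Add each new node to $R$ and to the queue. Return $R$ as soon as $|R|=h$.
> 3. Return $R$.

We regard the output $R$ as a subset of the RR set $R^\circ$ that an uninterrupted search would find. Define
$$\pi^h_v=\frac1h\Big(1+\frac{n\,c_h(v)}{W_h}\Big),\qquad \kappa(R)=\min\{1,\pi^h(R)\}.\tag{3}$$
The vector $\pi^h$ has mass $b$. We call $\kappa(R)$ the *score* of $R$, and write $K(h)$ for its mean under a uniform root.

**Lemma 4.**

*(a) If $R\ne R^\circ$, then $h<n$ and $\kappa(R)=1$.*

*(b) $|R|+charge\le3(hW_h/n)\,\kappa(R)$. Hence any sequence of searches takes expected time $O(hW_h/n)$ times its expected total score.*

*(c) $K(h)$ is nonincreasing in $h$, and $K(h)\le3\rho$.*

*(d) $W_h\le3nh\,K(h)$.*

Part (d) is what removes $m$ from the running time. A node that is expensive to expand is also the root of large RR sets. So if the searches are short on average, the total cost $W_h$ is small, however many edges $G$ has.

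### 3.2 Node Selection

A *sample* $\mathcal R$ of size $\theta$ consists of $\theta$ independent bounded RR sets. Every node is the root of $\lfloor\theta/n\rfloor$ of them, and the remaining roots are uniform. We write $\operatorname{avg}$ for the average over $\mathcal R$.

Let $F(S)$ and $F^\circ(S)$ be the fractions of the sets $R$ and $R^\circ$, respectively, that $S$ intersects. Then $F(S)\le F^\circ(S)$. Put
$$\Gamma=F^\circ(S^*),\qquad L(x)=\operatorname{avg}\min\{1,x(R)\}.$$
Thus $L(\pi^h)$ is the average score. For an accuracy $0<\eta\le1/100$, let
$$\lambda(\eta)=9\eta^{-2}\big(k\log(4n/k)+\log(4/\delta)\big).\tag{4}$$

**Definition 1.** A sample is *accurate* if $|L(\pi^h)-K(h)|\le\eta\rho$, and $|F^\circ(S)-\sigma(S)/n|\le\eta\rho$ for all $k$-sets $S$. A limit $h$ is *safe* if $h=n$, or $b\le\eta k$, or $K(h)\ge16b\rho/k$.

The last condition says that the mass $b$ of $\pi^h$ is far more productive than $b$ average optimal seeds. This excess will pay for the information lost by truncation.

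**Lemma 5.** *A sample of size $\theta\ge\lambda(\eta)/\rho$ is accurate with probability at least $1-\delta$. If it is accurate and $h$ is safe, then one of the following holds:*

*(i) $h=n$;*

*(ii) $h<n$ and $b\le\eta k$;*

*(iii) $h<n$, $b\le k/3$, and $L(\pi^h)\ge12b\Gamma/k$.*

**Greedy Selection.** The first selection rule is the greedy rule for maximum coverage [12], applied to the truncated sets as they are. It takes $O(n+\sum_R|R|)$ time [4].

**Theorem 1.** *On an accurate sample, the greedy set $S$ satisfies $\rho/3\le F(S)\le1.01\rho$. If $h$ is also safe, then*
$$\sigma(S)\ge(1-1/e-3\eta)\,OPT+\tau/7 .$$

**Relaxed Selection.** The margin $\tau/7$ is a tiny fraction of $OPT$ when $k$ is large. Our second rule has a margin of $\Omega(k)$ instead. Define the concave function
$$\psi(z)=(1-1/e)\min\{z,1\}+\tfrac18\min\{(z-1)_+,\,2\},$$
where $s_+=\max\{s,0\}$. Its second term rewards covering a set more than once. Let $\Psi(x)=\operatorname{avg}\psi(x(R))$, and let $\Psi^*$ be the maximum of $\Psi$ over all $x\ge0$ of mass at most $k$.

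Algorithm 2 maximizes $\Psi$ by multiplicative weights [2] and then applies pipage rounding [1].

> **Algorithm 2: RelaxedSelection**$(\mathcal R,k,\eta)$
> 1. Set $w_v=1$ for every node $v$.
> 2. For $i=1,\dots,\theta$:
>    - Let $x^i=kw/w(V)$, and draw $R_i$ uniformly from $\mathcal R$.
>    - Let $y_i$ be the right derivative of $\psi$ at $x^i(R_i)$.
>    - Multiply $w_v$ by $1+\eta y_i$ for every $v\in R_i$.
> 3. Let $\bar x=\frac1\theta\sum_ix^i$. Return the set obtained from $\bar x$ by Lemma 8.

**Lemma 6.** *If the sample is accurate and $h$ is safe, then $\Psi^*\ge(1-1/e-3\eta)\Gamma\ge\rho/2$.*

**Lemma 7.** *Fix a sample of size $\theta\ge\lambda(\eta)/\rho$. With probability at least $1-2\delta$, we have $\Psi(\bar x)\ge(1-3\eta)\Psi^*-\eta\rho$. On any sample, $\bar x$ is computed in $O(n+\sum_R|R|)$ expected time.*

Rounding preserves the quantity
$$M(x)=\operatorname{avg}\Big(1-\prod_{v\in R}(1-x_v)_+\Big).$$

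**Lemma 8.** *Given $x\ge0$ of mass $k$, one can find a $k$-set $S$ with $F(S)\ge M(x)$ in $O(n+\sum_R|R|)$ time.*

The next lemma shows that $M$ exceeds $\Psi$ by a definite amount. It relies on the fact that every node lies in its own RR set. If $x$ is spread over many more than $OPT$ nodes, then most of their own sets are barely covered, and on such sets rounding loses almost nothing. If $x$ is concentrated, then its large coordinates make rounding lose less than the factor $1-1/e$.

**Lemma 9.** *Suppose that $\theta\ge n$ and $\Psi^*\ge\rho/2$. If $x\ge0$ has mass $k$ and $\Psi(x)\ge0.9\Psi^*$, then*
$$M(x)\ge\Psi(x)+10^{-4}k/n .$$

**Theorem 2.** *Suppose that the sample is accurate, $h$ is safe, and $\theta\ge\max\{n,\lambda(\eta)/\rho\}$. With probability at least $1-2\delta$, Algorithm 2 returns a set $S$ with*
$$\sigma(S)\ge(1-1/e-9\eta)\,OPT+10^{-4}k .$$

### 3.3 Parameter Estimation

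We need a safe limit that is also cheap. By Lemma 4(b), a sample of size about $\lambda/\rho$ costs $O(W_h\lambda/k)$ if $K(h)=O(b\rho/k)$. We therefore double $h$ until $K(h)$ reaches the order of $b\rho/k$, or until $h$ is safe for another reason.

To estimate $K(h)$, we use the stopping rule of Dagum et al. [6], as Zhang does for his statistic. The procedure $\mathrm{Est}(h)$ draws bounded RR sets with uniform roots until their total score reaches $Y=12\log(2/\delta)$. If this takes $\nu$ sets, it returns $Y/\nu$.

**Lemma 10.** *With probability at least $1-\delta$, $\mathrm{Est}(h)\in[K(h)/2,\,2K(h)]$. Moreover, $\mathbb E[1/\mathrm{Est}(h)]\le2/K(h)$.*

> **Algorithm 3: ParameterEstimation**$(k,\varepsilon)$
> 1. Set $h=h_0$. Draw a fresh sample of size $\lceil6\lambda(1/100)/\mathrm{Est}(h_0)\rceil$, and let $S_0$ be its greedy set.
> 2. Set $\hat\rho=\max\{k/n,\ 0.9F(S_0)\}$ and $\hat\tau=n\hat\rho/k$.
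> 3. Set $\xi=\max\{\varepsilon,\ 1/k,\ 1/\hat\tau\}$ and $\eta=10^{-6}\xi$.
> 4. Replace $h$ by $\min\{2h,n\}$ for as long as all of the following hold, tested in order with $b=2n/h$:
> $$h<n,\qquad b>\eta k,\qquad W_h<384\,n\hat\tau,\qquad \mathrm{Est}(h)<128\,b\hat\rho/k .$$
> 5. Return $\hat\rho,\hat\tau,\xi,\eta$, and $h$.

**Theorem 3.** *The output of Algorithm 3 always satisfies*
$$b\ge\eta k/2,\qquad W_h\le\min\{n+\mu,\ 768\,n\max\{\tau,\hat\tau\}\}.$$
*With probability at least $1-2\delta$, we have $\hat\rho\in[\rho/4,\rho]$. With probability at least $1-(2+\log_2n)\delta$, in addition $h$ is safe and $K(h)\le512\,b\hat\rho/k$.*

### 3.4 Putting It Together

BRIM runs Algorithm 3 and then draws a fresh sample of size $\theta=\lceil\lambda(\eta)/\hat\rho\rceil$ with limit $h$. If the total score ever exceeds $520\,\theta b\hat\rho/k$, it stops and returns an arbitrary $k$-set. Otherwise it applies Algorithm 2 if $\xi=1/\hat\tau$, and greedy selection if not.

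**Theorem 4.** *For every IC network, every $1\le k\le n$, every $\varepsilon\in[0,1]$, and every $\ell\ge1$, BRIM returns a $k$-set whose expected spread is at least (1) with probability at least $1-n^{-\ell}$. Given the index of Lemma 3, its expected time is bounded by (2).*

**Corollary 1.** *For fixed $\ell$, and given the index, BRIM achieves:*

*(a) ratio $1-1/e-\varepsilon$ in $O(\min\{m+n,\,n^2/k\}\log n/\varepsilon^2)$ expected time;*

*(b) ratio $1-1/e-\varepsilon$ in $O(n^2\log n/\varepsilon)$ expected time;*

*(c) spread $(1-1/e)OPT+\Omega(\sqrt{OPT})$ in $O(\min\{(m+n)\,OPT,\ n\,OPT^{3/2}\}\log n)$ expected time.*

## 4. Extension to the Triggering Model

In a *triggering model* [10], each node independently draws its triggering set from an arbitrary distribution on subsets of its in-neighbors. As in [16], we assume that a draw takes $O(1+\mathrm{indeg}(v))$ expected time. We then set $c_h(v)=1+\mathrm{indeg}(v)$.

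Under the *linear threshold (LT)* model, a triggering set has at most one member. Alias tables [17], built in $O(m+n)$ time, draw it in constant time, and we set $c_h(v)=1$. In both cases we omit the test on $W_h$ from Algorithm 3.

**Theorem 5.** *Theorem 4 holds in every triggering model, with $m+n$ as the first factor of (2) and no index. Under the LT model, given the alias tables, that factor is $n$.*

## 5. Theoretical Comparisons

**Comparison with TIM and Zhang's algorithm.** The table lists IC bounds for fixed $\ell$, without logarithmic factors. For the earlier algorithms, the last column comes from taking $\varepsilon=\Theta(1/k)$.

| | Ratio $1-1/e-\varepsilon$ | Same ratio, $m=\Theta(n^2)$ | Ratio $1-1/e$ |
|---|---|---|---|
| TIM [16] | $k(m+n)/\varepsilon^2$ | $kn^2/\varepsilon^2$ | $k^3(m+n)$ |
| Zhang [18] | $(m+n)/\varepsilon^3$ | $n^2/\varepsilon^3$ | $k^3(m+n)$ |
| BRIM | $\min\{m+n,\,n^2/k\}/\varepsilon^2$ | $n^2/\varepsilon$ | $\min\{m+n,\,n^2/k\}\min\{k,\tau\}^2$ |

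The last entry is at most $n^{2.5}$. For arbitrary edge probabilities, the $O(m+n)$ time for the index must be added once. For fixed $\varepsilon$, the total is then $O(m)$, with no logarithm, whenever $k\ge n^2\log n/m$. On sparse networks with fixed $\varepsilon$, BRIM and Zhang's algorithm have the same worst-case order.

**Comparison with a lower bound.** Suppose that an algorithm knows all degrees and may probe cells of the incoming and outgoing adjacency arrays. When all probabilities equal 1, BRIM runs in this model with no index. The following theorem extends the lower bound of [4] to growing budgets. It shows that, for fixed $\varepsilon<1-1/e$, Corollary 1(a) is tight up to the logarithm.

**Theorem 6.** *Fix $\beta\in(0,1]$ and let $g=\lceil8/\beta\rceil$. Let $m\ge n$ and $k\le n/(8g^2)$. Suppose that an algorithm finds a $\beta$-approximation with probability at least $1/2$ on every IC network with $n$ nodes, at most $m$ edges, and all probabilities equal to 1. Then it makes $\Omega_\beta(\min\{m,n^2/k\})$ probes in expectation on some such network.*

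## 6. Additional Related Work

IMM [15] and OPIM-C [14] reduce the number of RR sets in practice, while keeping TIM's worst-case order. Guo et al. [8] stop searches at previously chosen seeds, in addition to using subset sampling. Their bounds retain the factor $k$. Lakshmanan [11] gives a budget-independent bound that, as noted in [13, 18], requires $k\varepsilon<1$.

For explicit coverage instances, Bateni et al. [3] cap element frequencies at $\tilde O(n/(\varepsilon k))$, at a loss of $\varepsilon$. This is a precursor of our size limit. Ageev and Sviridenko [1] obtain the ratio $1-(1-1/f)^f$ when every element lies in at most $f$ sets. Lemma 9 exploits the same effect, but assumes no bound on the sizes of RR sets. Karimi et al. [9] earlier applied stochastic gradients and pipage rounding to a concave relaxation of influence.

## 7. Conclusion

BRIM strengthens TIM's guarantee in both time and ratio. Its worst-case time falls with the budget, at a rate that is optimal up to a logarithm, and it remains bounded as $\varepsilon$ tends to zero. Two questions stay open. One is whether the logarithm can be removed on sparse networks. The other is whether the ratio $1-1/e$ can be reached in $\tilde O(n^2)$ time on all networks.

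## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 2004.

[2] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 2012.

[3] M. Bateni, H. Esfandiari, and V. Mirrokni. Almost optimal streaming algorithms for coverage problems. *SPAA*, 2017.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[5] K. Bringmann and K. Panagiotou. Efficient sampling methods for discrete distributions. *Algorithmica*, 2017.

[6] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Computing*, 2000.

[7] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[8] Q. Guo, S. Wang, Z. Wei, and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. *SIGMOD*, 2020.

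[9] M. Karimi, M. Lucic, H. Hassani, and A. Krause. Stochastic submodular maximization: The case of coverage functions. *NIPS*, 2017.

[10] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[11] K. Lakshmanan. Influence maximization independent of seed set size. 2025.

[12] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[13] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[14] J. Tang, X. Tang, X. Xiao, and J. Yuan. Online processing algorithms for influence maximization. *SIGMOD*, 2018.

[15] Y. Tang, Y. Shi, and X. Xiao. Influence maximization in near-linear time: A martingale approach. *SIGMOD*, 2015.

[16] Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. *SIGMOD*, 2014.

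[17] M. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Software Engineering*, 1991.

[18] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## Appendix

**Proof of Lemma 3.** Scan the edges entering $v$, and close a block whenever its probabilities sum to at least 1. This gives at most $\mu_v+1$ blocks, each with sum below 2. Store $\mu_v$, and build the structure of [5] for each block. A block can then be sampled in $O(1)$ expected time.

To list a triggering set, sample the blocks in order. Every block except possibly the last yields a member with probability at least $1-1/e$. So the expected number of blocks sampled is at most $1+\min\{\mu_v,\,h/(1-1/e)\}$. Whether a block is sampled depends only on the earlier blocks, and the time bound follows.

If the incoming probabilities are equal, the gaps between live edges in the array are geometric. Each gap can be drawn in constant time, and $\mu_v$ follows from the in-degree. ∎

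**Proof of Lemma 4.** (a) If the search stops with $|R|=h$, then $\pi^h(R)\ge|R|/h=1$. If it stops on the charge, then $\sum_{v\in R}c_h(v)>2hW_h/n$, and again $\pi^h(R)\ge1$. For $h=n$, the charge limit $2W_h$ is never exceeded, and $|R|=n$ forces $R=R^\circ$.

(b) Both $|R|/h$ and $charge\cdot n/(2hW_h)$ are at most 1 and at most $\pi^h(R)$. Hence both are at most $\kappa(R)$. Since $W_h\ge n$, the inequality follows. By Lemma 3, each expansion takes expected time proportional to its charge, conditioned on everything before it. Summing over the expansions gives the time bound, also when the number of searches is chosen adaptively.

(c) By (a), $\kappa(R)=\min\{1,\pi^h(R^\circ)\}$. For $h\le h'$ we have
$$c_h(v)\le c_{h'}(v)\le(h'/h)\,c_h(v).\tag{5}$$
Thus $W_{h'}\ge W_h$ and $\pi^{h'}\le\pi^h$, so $K$ is nonincreasing.

Now draw $k$ nodes independently from $\pi^h/b$. As $b\le2k$, they meet a given $R^\circ$ with probability at least $1-e^{-\kappa(R)/2}\ge\kappa(R)/3$. By Lemma 2, the overall probability of meeting $R^\circ$ is at most $\rho$. Hence $K(h)\le3\rho$.

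(d) The root $r$ is always expanded, because $c_h(r)\le2h\le2hW_h/n$. If $T$ is its triggering set, then
$$|R|\ge\min\{|T|,h\}\ge h\big(1-(1-1/h)^{|T|}\big).$$
By independence of the edges, $\mathbb E(1-1/h)^{|T|}\le e^{-\mu_r/h}$. Therefore
$$\mathbb E\big[|R|\,\big|\,r\big]\ge h(1-e^{-\mu_r/h})\ge\tfrac12\min\{\mu_r,h\}.$$
Together with $|R|\ge1$, this gives $c_h(r)\le3\,\mathbb E[|R|\mid r]$. Sum over $r$ and use $|R|\le h\kappa(R)$. ∎

**Proof of Lemma 5.** Each of $\theta F^\circ(S)$ and $\theta L(\pi^h)$ is a sum of independent variables in $[0,1]$. By the choice of roots, their means are $\theta\sigma(S)/n$ and $\theta K(h)$, both at most $3\theta\rho$. By Lemma 1, a deviation of $\eta\theta\rho$ has probability at most $2e^{-\eta^2\theta\rho/9}$. There are $\binom nk+1\le2(4n/k)^k$ such sums, so (4) gives the first claim.

Suppose that $h$ is safe and that neither (i) nor (ii) holds. Then $b>\eta k$ and $16b\rho/k\le K(h)\le3\rho$, so $b\le k/3$. Since $\Gamma\le1.01\rho$,
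$$L(\pi^h)\ge K(h)-\eta\rho\ge15b\rho/k\ge12b\Gamma/k .\qquad∎$$

**Proof of Theorem 1.** Let $f_i$ be the fraction of sets covered after $i$ steps, and let $x\ge0$ be any nonzero vector. The uncovered sets contribute at least $L(x)-f_i$ to $L(x)$. They contribute at most $\sum_vx_v\,\mathrm{gain}(v)$, where $\mathrm{gain}(v)$ is the marginal coverage of $v$. Hence
$$f_{i+1}-f_i\ge\big(L(x)-f_i\big)/x(V).\tag{6}$$
Put $Q=(1-1/k)^k$. If $h=n$, then $L(\mathbf 1_{S^*})=\Gamma$, and (6) gives $\Gamma-f_k\le Q\Gamma$.

If $h<n$, take $x=\mathbf 1_{S^*}+\pi^h$. By Lemma 4(a), $L(x)\ge\Gamma$, so
$$\Gamma-f_{i+1}\le\Big(1-\frac1{k+b}\Big)(\Gamma-f_i).\tag{7}$$
As $b\le k$, this gives $\Gamma-f_k\le e^{-1/2}\Gamma$. In both cases $F(S)\ge0.39\Gamma\ge\rho/3$. Also $F(S)\le F^\circ(S)\le1.01\rho$. This proves the first claim.

Now let $h$ be safe. We show that $\Gamma-f_k\le(Q+\eta)\Gamma$ in each case of Lemma 5. Case (i) was treated above. In the other cases $2<b\le k$, so $(k-1)(k+b)\ge k^2$ and
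$$\Big(1-\frac1{k+b}\Big)^k=Q\Big(1+\frac b{(k-1)(k+b)}\Big)^k\le Qe^{b/k}.$$
In case (ii), the right side is at most $Qe^\eta\le Q+\eta$.

In case (iii), let $j=\lceil b\rceil\le\min\{k,2b\}$. Apply (6) with $x=\pi^h$ to the first $j$ steps. This gives
$$f_j\ge(1-1/e)L(\pi^h)\ge7b\Gamma/k,$$
and so $\Gamma-f_j\le e^{-7b/k}\Gamma$. Apply (7) to the remaining steps. Since $(1-1/(k+b))^{-j}\le e^{j/k}\le e^{2b/k}$,
$$\Gamma-f_k\le Qe^{b/k}\cdot e^{2b/k}\cdot e^{-7b/k}\,\Gamma\le Q\Gamma .$$

Accuracy now gives $\sigma(S)/n\ge f_k-\eta\rho\ge(1-Q-3\eta)\rho$. Finally,
$$Q\le e^{-1-1/(2k)}\le\frac1e-\frac{1-e^{-1/2}}{ek}\le\frac1e-\frac1{7k}.\qquad∎$$

**Proof of Lemma 6.** In case (i) of Lemma 5, $\Psi(\mathbf 1_{S^*})\ge(1-1/e)\Gamma$. Otherwise let $\alpha=3b/k\le1$ and $x=(1-\alpha)\mathbf 1_{S^*}+3\pi^h$. This vector has mass $k$. We claim that every sampled set satisfies
$$\psi(x(R))\ge(1-1/e-\alpha)\,\mathbf 1[S^*\cap R^\circ\ne\emptyset]+\kappa(R)/4 .$$

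- If $S^*$ meets $R$, then $x(R)\ge1+2\kappa(R)-\alpha$. The claim follows because $\psi$ is nondecreasing and 1-Lipschitz.
- If $S^*$ meets $R^\circ$ but not $R$, then $\kappa(R)=1$. So $\psi(x(R))=\psi(3)=1-1/e+1/4$.
- If $S^*$ misses $R^\circ$, concavity gives $\psi(x(R))\ge\psi(3\kappa(R))\ge\kappa(R)\psi(3)\ge\kappa(R)/4$.

Averaging yields $\Psi(x)\ge(1-1/e-\alpha)\Gamma+L(\pi^h)/4$. In case (ii), $\alpha\le3\eta$. In case (iii), $L(\pi^h)/4\ge\alpha\Gamma$. The bound $\rho/2$ follows from $\Gamma\ge0.99\rho$ and $\eta\le1/100$. ∎

**Proof of Lemma 7.** Since $\psi$ is constant beyond 3, there is a maximizer $x^*$ of $\Psi$ with all coordinates at most 3. Let $z_i=x^i(R_i)$, and let $w$ be the final weight vector. Step $i$ multiplies the total weight by $1+\eta y_iz_i/k$. By Jensen's inequality and $w(V)\ge n\ge k$,
$$\sum_vx^*_v\log w_v\le k\log\Big(1+\frac{3w(V)}k\Big)\le k\log\frac{4w(V)}k\le k\log\frac{4n}k+\eta\sum_iy_iz_i .$$
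As $0\le y_i\le1$, we have $\log(1+\eta y_i)\ge(1-\eta)\eta y_i$. So the left side is at least $(1-\eta)\eta\sum_iy_ix^*(R_i)$. By concavity,
$$(1-\eta)\psi(x^*(R_i))\le\psi\big((1-\eta)x^*(R_i)\big)\le\psi(z_i)+y_i\big((1-\eta)x^*(R_i)-z_i\big).$$
Summing over $i$ gives
$$\sum_i\psi(z_i)\ge(1-\eta)\sum_i\psi(x^*(R_i))-\frac k\eta\log\frac{4n}k.\tag{8}$$

If variables $X_i\in[0,1]$ have conditional means $m_i$ given the past, then $\exp(s\sum X_i-(e^s-1)\sum m_i)$ has expectation at most 1 for every real $s$. Apply Markov's inequality with $s=\eta$ and with $s=-\eta$. With probability at least $1-2\delta$,
$$\sum_i\psi(z_i)\le(1+\eta)\sum_i\Psi(x^i)+\frac{\log(1/\delta)}\eta,\qquad \sum_i\psi(x^*(R_i))\ge(1-\eta)\theta\Psi^*-\frac{\log(1/\delta)}\eta .$$
Concavity gives $\sum_i\Psi(x^i)\le\theta\Psi(\bar x)$. Combining these bounds with (8) and (4),
$$\Psi(\bar x)\ge\frac{(1-\eta)^2}{1+\eta}\Psi^*-\frac{k\log(4n/k)+2\log(1/\delta)}{\eta\theta}\ge(1-3\eta)\Psi^*-\eta\rho .$$

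For the running time, maintain $w(V)$ and the running sum of $k/w(V)$ over the steps. While $w_v$ is unchanged, its contribution to $\sum_ix^i_v$ equals $w_v$ times a difference of two running sums. We record this contribution when $w_v$ changes, and once at the end. Step $i$ thus costs $O(|R_i|)$, and $\mathbb E\sum_i|R_i|=\sum_R|R|$. ∎

**Proof of Lemma 8.** Truncate the coordinates at 1, and then raise some of them within $[0,1]$ to restore mass $k$. Neither step decreases $M$. Store the product $\prod_{v\in R}(1-x_v)$ for every sampled set. Call the number of sets containing a node its *load*, and order the fractional nodes by nondecreasing load, using counting sort.

Scan this order while carrying at most one fractional node $u$. When the next node $v$ arrives, move mass between $u$ and $v$. Along this line $M$ is convex, so one end of the feasible segment is at least as good as the current point. Move to that end. At least one of the two coordinates becomes integral.

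Evaluating both ends and updating the products takes $O(1+\mathrm{load}(v))$ time, since $\mathrm{load}(u)\le\mathrm{load}(v)$. The total is $O(n+\sum_R|R|)$. The mass is an integer, so no fractional coordinate remains at the end. On integral vectors, $M$ equals $F$. ∎

**Proof of Lemma 9.** Let $a=k/(48n\Psi^*)$. Then $a\le1$, because $\Psi^*\ge\rho/2\ge k/(2n)$. Split $x=x'+x''$, where $x'$ keeps the coordinates below $a$ and $x''$ keeps the others.

For a sampled set $R$, let $z=x(R)$, and let $\Delta_R$ be its term in $M(x)$ minus $\psi(z)$. We must bound $\Delta=\operatorname{avg}\Delta_R$ from below. We have $(1-s)_+\le e^{-s-s^2/2}$ for $s\ge0$, and $\sum_{v\in R}x_v^2\ge a\,x''(R)$. Hence
$$\Delta_R\ge\phi(z)+e^{-z}\big(1-e^{-a\,x''(R)/2}\big),\qquad\text{where }\phi(z)=1-e^{-z}-\psi(z).$$
The function $\phi$ is concave on $[0,1]$ and on $[1,3]$, and increasing beyond 3. It satisfies $\phi(0)=\phi(1)=0$, $\phi(1/2)>1/14$, and $\phi(3)>1/16$. Thus $\Delta_R\ge0$, and
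$$\Delta_R\ge z/7\quad\text{if }z\le1/2,\tag{9}$$
$$\psi(z)\le(1-1/e)\min\{z,1\}+4\Delta_R,\tag{10}$$
$$\Delta_R\ge\frac a{52}\min\{x''(R),1\}.\tag{11}$$
For (10), use $\phi(z)\ge\frac1{32}\min\{(z-1)_+,2\}$. For (11), use $e^{-3}(1-e^{-1/2})>1/52$ when $z\le3$, and $\phi(z)>1/16$ when $z>3$.

*Case 1: $x'(V)\ge k/3$.* As $\theta\ge n$, every node is the root of at least $\theta/(2n)$ sets. So the average of $x'_{\mathrm{root}(R)}$ is at least $k/(6n)$. The sets with $z>1/2$ form a fraction at most $\Psi(x)/\psi(1/2)\le4\Psi^*$ of the sample. They contribute at most $4a\Psi^*=k/(12n)$ to this average. Every set contains its root, so on the other sets (9) gives $\Delta_R\ge x'_{\mathrm{root}(R)}/7$. Hence $\Delta\ge k/(84n)$.

*Case 2: $x'(V)<k/3$.* Then $3x'$ has mass below $k$. By concavity, $\Psi^*\ge\Psi(3x')\ge\psi(3)L(x')$. By (11), $L(x'')\le52\Delta/a$. Substituting into (10), and using $(1-1/e)/\psi(3)<0.72$,
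$$0.9\Psi^*\le\Psi(x)\le(1-1/e)\big(L(x')+L(x'')\big)+4\Delta\le0.72\Psi^*+37\Delta/a .$$
Therefore $\Delta\ge0.18\,a\Psi^*/37=0.18k/(1776n)>10^{-4}k/n$. ∎

**Proof of Theorem 2.** Assume the event of Lemma 7. By Lemma 6, $\Psi(\bar x)\ge(1-5\eta)\Psi^*\ge0.9\Psi^*$, so Lemma 9 applies. The same two lemmas give
$$\Psi(\bar x)\ge(1-3\eta)(1-1/e-3\eta)(1-\eta)\rho-\eta\rho\ge(1-1/e-8\eta)\rho .$$
By accuracy and Lemmas 8 and 9,
$$\sigma(S)/n\ge F(S)-\eta\rho\ge(1-1/e-9\eta)\rho+10^{-4}k/n .\qquad∎$$

**Proof of Lemma 10.** Write $K=K(h)$. Every score is at least $1/h$, so $\nu$ is bounded.

If $\mathrm{Est}(h)>2K$, then the first $\lfloor Y/(2K)\rfloor$ scores sum to at least $Y$, although the mean of this sum is at most $Y/2$. By Lemma 1, this has probability at most $e^{-Y/6}$. If $\mathrm{Est}(h)<K/2$, then the first $\lfloor2Y/K\rfloor$ scores sum to less than $Y$, although the mean is at least $3Y/2$. This has probability at most $e^{-Y/12}$. The two probabilities add up to at most $\delta$.

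The final total is below $Y+1$. So Wald's identity gives $K\,\mathbb E\nu\le Y+1\le2Y$. ∎

**Proof of Theorem 3.** Initially $b\ge2k/3$, and Lemma 4(c,d) gives $W_{h_0}\le27n\tau$. The limit is raised only when $b>\eta k$ and $W_h<384n\hat\tau$. Raising it at most halves $b$ and, by (5), at most doubles $W_h$. Also, $W_h\le n+\mu$ by definition. This proves the first claim.

If the estimate in Line 1 is within a factor 2, then it is at most $6\rho$. The sample then has size at least $\lambda(1/100)/\rho$. By Lemmas 10 and 5 and Theorem 1, $F(S_0)\in[\rho/3,1.01\rho]$ with probability at least $1-2\delta$. Since $k/n\le\rho$, we get $\hat\rho\in[\rho/4,\rho]$.

Line 4 calls Est at most $\log_2n$ times. Assume that all these estimates are within a factor 2. If the loop ends on its first or second test, $h$ is safe by definition. If it ends on the third, Lemma 4(d) gives
$$K(h)\ge bW_h/(6n^2)\ge64b\hat\rho/k\ge16b\rho/k .$$
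If it ends on the fourth, then again $K(h)\ge64b\hat\rho/k$. So $h$ is safe.

It remains to bound $K(h)$ from above. If $h=h_0$, then $K(h)\le3\rho\le12\hat\rho\le18b\hat\rho/k$. Otherwise the previous limit $h'$ passed the fourth test, and $2n/h'\le2b$. Hence $K(h)\le K(h')\le512b\hat\rho/k$. ∎

**Proof of Theorem 4.** *Correctness.* Assume the conclusions of Theorem 3. Then $\theta\ge\lambda(\eta)/\rho$, and the final sample, imagined drawn in full, is accurate with probability at least $1-\delta$. In that case, since $\eta\le2b/k$ and $\rho\le4\hat\rho$,
$$L(\pi^h)\le512b\hat\rho/k+\eta\rho\le520b\hat\rho/k .$$
So BRIM does not stop early. We claim that
$$\sigma(S)\ge(1-1/e-\varepsilon+10^{-5}\xi)\,OPT.\tag{12}$$

If greedy selection is used, then $\xi=\varepsilon$ or $\xi=1/k$. In either case $\varepsilon+1/(7k)\ge\xi/7\ge3\eta+10^{-5}\xi$, and Theorem 1 gives (12).

Otherwise $\xi=1/\hat\tau$. Then $\theta\ge k\hat\tau^2/\hat\rho=n\hat\tau\ge n$, so Theorem 2 applies. As $\hat\tau\ge\tau/4$, we have $k\ge\xi\,OPT/4$. Hence
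$$10^{-4}k-9\eta\,OPT\ge(25-9)\cdot10^{-6}\,\xi\,OPT,$$
which gives (12).

Since $\hat\tau\le\tau$, we have $\xi\,OPT\ge\max\{k,\tau\}$, and (1) follows. The total failure probability is at most $(5+\log_2n)\delta\le n^{-\ell}$.

*Running time.* Consider Line 1 of Algorithm 3. The call to Est has total score below $Y+1$. By Lemma 10, the sample has expected total score at most $12\lambda(1/100)+1$. By Lemma 4(b) and $h_0\le3n/k$, this line takes $O(W_{h_0}\mathcal L)$ expected time. That is within (2), as $W_{h_0}\le\min\{n+\mu,27n\tau\}$.

Now condition on $\hat\rho$. Let $W=\min\{n+\mu,\,768n\max\{\tau,\hat\tau\}\}\ge n$. Every limit that is used satisfies $W_h\le W$ and $h/n\le4/(\eta k)$. The remaining costs are as follows.

- There are $O(\log(1/\eta))$ limits, and computing the costs for one of them takes $O(n)$ time.
- The limits grow geometrically, so all calls to Est take $O(WY/(\eta k))$ expected time.
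- The final sample has total score at most $520\theta b\hat\rho/k+1=O(\lambda(\eta)b/k)$. By Lemma 4(b), its total size and the expected time to draw it are $O(W\lambda(\eta)/k)$.
- Both selection rules take expected time linear in $n$ and in the total size of the sample.

The sum is $O(W\lambda(\eta)/k)=O(W\min\{1/\varepsilon,k,\hat\tau\}^2\mathcal L)$. This is at most the bound (2) times $\max\{1,\hat\tau/\tau\}^3$. The last factor never exceeds $n^3$, and it exceeds 1 with probability at most $2\delta\le2n^{-3}$. So its expectation is at most 3. ∎

**Proof of Corollary 1.** Part (a) follows from $\mu\le m$ and $\tau\le n/k$. For (b), use $\min\{1/\varepsilon,k\}^2\le k/\varepsilon$. For (c), take $\varepsilon=0$ and recall that $k\tau=OPT$. Then $\max\{k,\tau\}\ge\sqrt{OPT}$, $\min\{k,\tau\}^2\le OPT$, and $\tau\min\{k,\tau\}^2\le OPT^{3/2}$. ∎

**Proof of Theorem 5.** Independence among the edges entering one node was used only in Lemmas 3 and 4(d). The assumed samplers replace Lemma 3. Lemma 4(d) served only to bound $W_h$ and to justify the omitted test. Now $W_h$ equals $m+n$, or $n$ under the LT model, for every $h$. The remaining arguments need only Lemma 2, the bound $c_h\ge1$, and (5), all of which still hold. ∎

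**Proof of Theorem 6.** Let
$$d=\min\big\{\lfloor m/n\rfloor+1,\ \lfloor n/(4g^2k)\rfloor\big\}\ge2,\qquad N=\lfloor n/d\rfloor\ge4g^2k .$$
Start from $N$ disjoint complete digraphs on $d$ nodes each, and leave the other nodes isolated. The number of edges is $m'=Nd(d-1)\le m$, and $m'=\Omega_\beta(\min\{m,n^2/k\})$.

Choose $k$ disjoint ordered groups of $g$ cliques uniformly at random. In the $i$-th clique of a group, choose a uniform edge $(u_i,v_i)$. Replace it by $(u_i,v_{i+1})$, with indices modulo $g$. This preserves all degrees, and changes only the two array cells that held each chosen edge. The node $v_1$ now reaches its whole group, so $OPT\ge kgd$.

Let $q=m'/(4g^2)$, and suppose that the algorithm makes at most $q/8$ probes in expectation on every input. Stop it, with an arbitrary output, before it exceeds $q$ probes. It still succeeds with probability at least $3/8$. Fix its random choices so that this also holds for our random network.

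Consider one group, and condition on the other groups and their chosen edges. Run the algorithm on the network in which only the other groups are rewired. This run is independent of the group under consideration, whose cliques are uniform among at least $N/2$ remaining ones. The run probes a cell of one of that group's chosen edges with probability at most $2gq/m'=1/(2g)$. It outputs a node of the group with probability at most $2gk/N\le1/(2g)$.

If neither event occurs, the run on the true network is identical and places no seed in the group. So each group receives a seed with probability at most $1/g$.

A seed outside the groups reaches at most $d$ nodes. Hence the expected spread of the output is at most $kd+k\cdot gd/g=2kd$. By Markov's inequality, the spread reaches $\beta kgd$ with probability at most $2/(\beta g)\le1/4<3/8$, a contradiction. ∎
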